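# On the Iteration Complexity of the Maximum Volume Ellipsoid Problem: Lower Bounds in Two Finite-Precision Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many iterations are needed to find an ellipsoid inscribed in a polytope in $\Re^n$ whose volume is within a factor $e^{-\epsilon}$ of the maximum. Zhang and Gao eliminated the matrix variable from this problem and obtained primal-dual methods resembling those for linear programming. We prove worst-case lower bounds in two models that contain their methods.

In the first model, an iteration is a sweep through the constraints that accumulates polynomially many bits in $n$. Up to logarithmic factors, $n^{2/3}$ sweeps are necessary for $\epsilon=n^{-4/3}$, and $n^{2/5}$ for $\epsilon=1$. Linear programs over the same polytopes are known to be solvable to inverse polynomial accuracy in $\tilde O(\sqrt n)$ sweeps.

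In the second model, an oracle solves the Zhang–Gao Newton system at points chosen by the algorithm, within an exponential range, and returns all components to polylogarithmically many bits. Up to logarithmic factors, $n^{2/5}$ calls are necessary for $\epsilon=n^{-2/5}$, and $n^{4/11}$ for $\epsilon=1$.

The bounds hold for randomized algorithms and make no assumption about central paths. The hard polytopes are centrally symmetric and well rounded. Their number of constraints is a polynomial in $n$ of high degree.

## 1 Introduction

The maximum volume ellipsoid inscribed in a polytope is a standard tool for rounding the polytope, with uses in integer programming, sampling and experimental design. Let $\mathcal P\subset\Re^n$ be defined by $m$ linear inequalities. We call an inscribed ellipsoid *$\epsilon$-optimal* if its volume is at least $e^{-\epsilon}$ times the maximum. The task of finding one is the MaxVE problem.

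Khachiyan and Todd [8], Nemirovski [14] and Anstreicher [3] gave interior-point methods that take $\sqrt m$ Newton steps, up to logarithmic factors. Zhang and Gao [21] removed the $n\times n$ matrix variable from the optimality conditions and applied a primal-dual Newton method to the remaining vector equations. Their algorithm F2PD solved each of 200 test problems in at most 37 iterations. This raises the question of whether, once the matrix variable is gone, some choice of weights, parameters and starting points makes the problem as quick to solve as a linear program in $n$ variables.

For linear programming, Lee and Sidford [10] reduced the iteration count to $\tilde O(\sqrt n)$, apart from logarithms of the accuracy and conditioning. Liu, Song, Zhang, Zhang and Zhou [12] attained the same bound for passes through the constraints, using $\tilde O(n^2)$ space.

For centrally symmetric MaxVE problems, Cohen, Cousins, Lee and Yang [6] need $O((n/\epsilon)\ln(m/n))$ leverage-score computations. Woodruff and Yasuda [20] implemented that method in small space and asked whether many passes are necessary. They had earlier proved a one-pass lower bound [19]. Li, Yu, Jiang, Gao and Han [11] recently improved the dependence on $\epsilon$ after an instance-dependent initial phase, and they list lower bounds as an open problem.

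The lower bounds for interior-point methods of Todd and Ye [18] and of Allamigeon et al. [1, 2] concern linear programming, and they restrict the search directions or keep the iterates near a central path. The multi-pass lower bound of Assadi, Karpov and Zhang [4] needs no such restriction, but it is for fixed dimension and gives at most logarithmically many passes.

Our bounds restrict only the way in which an algorithm reads the constraints. For $0<\epsilon\le1$ and $m$ a sufficiently large polynomial in $n$, we show that up to logarithmic factors one needs

- $\min\{(n^2/\epsilon)^{1/5},\,n^{2/3}\}$ sweeps, if each sweep accumulates polynomially many bits in $n$;
- $\min\{(n^4/\epsilon)^{1/11},\,n^{2/5}\}$ solutions of the Zhang–Gao Newton system, if an oracle returns them to polylogarithmically many bits.

The first bound exceeds $\sqrt n$ by a power of $n$ at inverse polynomial accuracy. In the sweep model, therefore, no reformulation brings MaxVE down to the iteration count of linear programming. It also answers the question of [20] for accuracy measured by volume.

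Several ideas in the proof are borrowed. A chain of hidden random directions that must be discovered one at a time is due to Nemirovski [13]. His chain has length about $d^{1/3}$ in dimension $d$, and ours is placed in the $d\approx n^2$ entries of the eliminated matrix. The round-by-round analysis is in the spirit of pointer chasing [15]. Our random vectors use the hashing scheme of [5], and hypercontractivity was used to hide a random subspace in [7, 9]. What we add is a chain made of rank-one containment constraints, together with a way to hide it from an algorithm that reads every constraint, and may receive a report from each, in every iteration.

Section 2 describes the problem and the two models. Section 3 states the main results and reduces them to one proposition. The hard polytopes are constructed in Section 4 and analyzed in Section 5. Section 6 discusses the limits of the results.

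We write $Y=\mathrm{Diag}(y)$, and $e_i$ for the $i$-th unit vector. The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ denote the Euclidean (or spectral) norm, the Frobenius norm and the trace inner product. The notation $\tilde O$ hides powers of $\ln m$. A *random sign* is uniform on $\{\pm1\}$. Throughout,
$$\lambda=\lceil(\ln n)^2\rceil .$$

## 2 The Problem and the Two Models

Let $\mathcal P=\{v:Av\le b\}$, where $A$ has rows $a_i^T$. For a positive definite matrix $E$, the ellipsoid $\{x+Es:\|s\|\le1\}$ lies in $\mathcal P$ exactly when $a_i^Tx+\|Ea_i\|\le b_i$ for all $i$. Its volume is proportional to $\det E$.

We call the system $Av\le b$ *tame* if it consists of pairs $\pm a_i^Tv\le b_i$ with
$$a_i\in\{0,\pm1\}^n\setminus\{0\},\qquad \|a_i\|/2\le b_i\le2\|a_i\|,$$
and includes the pairs $\pm v_j\le1$. Then $\mathcal P$ is centrally symmetric and lies between the balls of radii $1/2$ and $\sqrt n$ about the origin.

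### 2.1 The Newton Systems

For $y>0$ put
$$B=(A^TYA)^{-1},\qquad E(y)=B^{1/2},\qquad h_i=(a_i^TBa_i)^{1/2}.$$
The algorithms F1PD and F2PD of [21] apply a damped and perturbed Newton method to the maps
$$F_1(x,y,z)=\begin{bmatrix}A^TYh\\ Ax+h+z-b\\ (y_ih_iz_i)_i\end{bmatrix},\qquad F_2(x,y,z)=\begin{bmatrix}A^TYh\\ Ax+h+z-b\\ (y_iz_i)_i\end{bmatrix}.$$

Consider a Newton system $F'(x,y,z)(dx,dy,dz)=(R^1,R^2,R^3)$ with $y,z>0$. If the differential $dB$ is kept as an auxiliary unknown, the system is equivalent to the row equations
$$\begin{aligned}
dh_i&=\frac{a_i^T\,dB\,a_i}{2h_i},\qquad dz_i=R^2_i-a_i^Tdx-dh_i,\\[2pt]
dy_i&=\begin{cases}(R^3_i-y_ih_i\,dz_i-y_iz_i\,dh_i)/(h_iz_i),&F=F_1,\\ (R^3_i-y_i\,dz_i)/z_i,&F=F_2,\end{cases}
\end{aligned}\tag{1}$$
together with
$$\sum_i(h_i\,dy_i+y_i\,dh_i)\,a_i=R^1,\qquad B^{-1}dB\,B^{-1}+\sum_i dy_i\,a_ia_i^T=0. \tag{2}$$
Substituting (1) into (2) gives a *reduced system* of order $n(n+3)/2$ in $(dx,dB)$. Once $B$ is known, its coefficients are obtained by summing over the rows. This motivates the first model.

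### 2.2 Sweep Algorithms

An *$(S,\ell)$-sweep algorithm* is given $n$, $m$ and $b$. It maintains a *record*, which is initially empty. In one sweep it reads $a_1,\dots,a_m$ in order, using a register of $S$ bits. When $a_i$ is read:

1. the register is replaced by a function of its content, $i$, $a_i$ and the record;
2. a *report* of $\ell$ bits is produced as a function of $i$, $a_i$ and the record.

At the end of the sweep, the final register and all $m$ reports are appended to the record. The output is a function of the final record. All these functions are arbitrary and may depend on a random seed. For $\ell=0$ the model contains all multi-pass streaming algorithms with $S$ bits of memory.

An iteration of F1PD or F2PD takes a constant number of sweeps with $\ell=0$ and a register of $O(n^4)$ numbers. The sweeps accumulate $A^TYA$, the complementarity gap, the reduced system and the ratio test for the step length. The values $y_i,z_i$ need not be stored, because (1) recovers them from $a_i$ and the record. One more sweep rescales the final ellipsoid so that it is inscribed.

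The same holds for any parameter rule based on a constant number of sums and minima. It also holds for the Khachiyan–Todd barrier method, whose gradient and Hessian in $(x,B)$ are obtained by summing over the rows. In each case we mean the implementation in which the accumulated numbers are rounded to polynomially many bits in $n$.

### 2.3 The Newton Oracle

The second model lets the algorithm see whole $m$-vectors and process them in any way. A query to the *$p$-bit Newton oracle* consists of a map $F\in\{F_1,F_2\}$, a point $(x,y,z)$ and a target vector $w$. All entries must be at most $2^n$ in absolute value, and $y,z\ge2^{-n}$. The oracle returns $F(x,y,z)$, $E(y)$ and the solution $d$ of
$$F'(x,y,z)\,d=w-F(x,y,z).$$
Each entry $\alpha$ is returned with error at most $2^{-p}|\alpha|+2^{-n}$. If $F'$ is singular or $\|(F')^{-1}\|>2^n$, the returned $d$ may be arbitrary. Answers that meet these requirements are *admissible*.

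The algorithm knows $n$, $m$ and $b$, and it has no other access to $A$. Successive query points need not be related to each other.

**Lemma 1.** *For large $n$, on tame systems with $m\le2^n$, an admissible answer can be computed by three $(n^6,\ell)$-sweeps with $\ell=4p+O(\ln n)$.*

*Proof.* The first sweep accumulates $A^TYA$. The second accumulates $A^TYh$ and the reduced system, from which $(dx,dB)$ is found. In the third, row $i$ reports $dy_i$, $dz_i$ and its two entries of $F$.

It remains to bound the precision. Tameness gives $2^{-n}I\preceq A^TYA\preceq2^{O(n)}I$, so $h_i,y_i,z_i$ and their reciprocals are at most $2^{O(n)}$. Hence $E(y)$, $F$ and all coefficients in (1) and (2) have size $2^{O(n)}$, and their sensitivity to errors in $A^TYA$ is $2^{O(n)}$.

Suppose that $\|(F')^{-1}\|\le2^n$. A right-hand side $\Theta$ in the second equation of (2) can be removed by the substitution $dB=dB'+B\Theta B$, which changes $(R^1,R^2,R^3)$ by at most $2^{O(n)}\|\Theta\|$. So the inverse of the reduced matrix also has norm $2^{O(n)}$.

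Fixed-point sums with $O(n)$ bits therefore give all required quantities to absolute error $2^{-n-2}$, and the register has $O(n^5)$ bits. Each reported number is rounded to $p+O(1)$ significant bits, or to zero if its absolute value is below $2^{-n-2}$. Its exponent takes $O(\ln n)$ bits. If the computation of $d$ breaks down or overflows, we return $d=0$. ∎

## 3 Main Results

**Theorem 1 (Lower Bound for Sweeps).** *Fix an integer $a\ge1$. Let $n$ be sufficiently large, let $0<\epsilon\le1$, and put*
$$\Phi=\min\{(n^2/\epsilon)^{1/5},\ n^{2/3}\}.$$
*For every randomized $(n^a,0)$-sweep algorithm making at most $\Phi/(\ln n)^7$ sweeps, there is a tame system with $m\le n^{a+27}$ on which its output is $\epsilon$-optimal with probability less than $1/10$.*

**Theorem 2 (Lower Bound for Newton Steps).** *Let $n$ be sufficiently large, let $0<\epsilon\le1$ and $1\le p\le n^{1/15}$, and put*
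$$\Psi=\min\{(n^4/\epsilon)^{1/11},\ n^{2/5}\}.$$
*For every randomized algorithm making at most $\Psi/(p(\ln n)^7)$ calls to the $p$-bit Newton oracle, there are a tame system with $m\le n^{33}$ and admissible answers for which its output is $\epsilon$-optimal with probability less than $1/10$.*

In both theorems the threshold for $n$ does not depend on $\epsilon$. They follow from the next proposition, which is proved in Sections 4 and 5.

**Proposition 1.** *Fix an integer $a\ge1$. Let $S=n^a$ and $0<\epsilon\le1$. Suppose that the positive integers $K,q,r,k$, where $K\ge2$ and $q$ divides $K$, satisfy*
$$2kK/q\le n,\tag{3a}$$
$$k\ge\lambda^3K\sqrt{qr},\qquad k\ge\lambda r,\tag{3b}$$
$$\epsilon\le\lambda^{-7}\max\Big\{\frac{r}{Kq^2},\ \frac1{Kqr}\Big\},\tag{3c}$$
$$\ell=0\quad\text{or}\quad r\ge K^2(2\ell+\lambda)^2.\tag{3d}$$
*Then there is a distribution on tame systems, with fixed $b$ and fixed $m\le Sn^{27}$, on which every $(S,\ell)$-sweep algorithm making at most $K-2$ sweeps finds an $\epsilon$-optimal ellipsoid with probability $o(1)$. The rate of this convergence as $n\to\infty$ depends only on $a$.*

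*Proof of Theorem 1.* Let $K$ be the largest power of two not exceeding $\Phi/\lambda^3$.

- If $\lambda^7\epsilon K\ge1$, take $q=1$ and $r=\lceil\lambda^7\epsilon K\rceil$.
- Otherwise take $r=1$, and let $q$ be the largest power of two not exceeding $\min\{K,1/(\lambda^7\epsilon K)\}$.

In both cases (3c) holds and $r/q\le2\max\{\lambda^7\epsilon K,1/K\}$. Put $k=\lceil\lambda^3K\sqrt{qr}\rceil$. Since $\sqrt r\le K$ for large $n$, (3b) holds. Finally,
$$\frac{2kK}{q}\le4\lambda^3K^2\sqrt{r/q}\le6\lambda^3\max\{\lambda^{7/2}K^{5/2}\epsilon^{1/2},\,K^{3/2}\}\le\frac{6n}{\lambda},$$
which gives (3a). As $K-2\ge\Phi/(\ln n)^7$ for large $n$, the theorem follows from Proposition 1 by averaging. ∎

*Proof of Theorem 2.* Answer the queries as in Lemma 1, so that $a=6$. Put $L=2\ell+\lambda$. For large $n$ we have $L\le\min\{3p\lambda,\,9n^{1/15}\}$.

Let $K$ be the largest power of two not exceeding $\Psi/(\lambda^2L)$. Let $q$ be the largest power of two not exceeding $\min\{K,(K/(\lambda^7\epsilon))^{1/2}\}$. Put $r=K^2L^2$ and $k=\lceil\lambda^3K\sqrt{qr}\rceil$.

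Conditions (3c) and (3d) are immediate. Since $K\ge n^{4/11-1/15-o(1)}$, we have $\sqrt q\ge n^{49/660-o(1)}\ge L$. Thus $k/r\ge\lambda^3\sqrt q/L\ge\lambda$, and (3b) holds. Also,
$$\frac{2kK}{q}\le\frac{4\lambda^3LK^3}{\sqrt q}\le6\lambda^3L\max\{K^{5/2},\ \lambda^{7/4}K^{11/4}\epsilon^{1/4}\}\le n .$$
Each call costs three sweeps, and $(K-2)/3\ge\Psi/(p(\ln n)^7)$ for large $n$. Proposition 1 now applies. ∎

## 4 A Family of Hard Polytopes

Assume (3a)–(3d) and let $n$ be large. Note that $q\le K\le k\le n/2$ and $r\le k$. Set
$$\theta=\frac{k}{\lambda^2}\sqrt{\frac{\epsilon}{Kr}},\qquad\delta=\frac{\theta}{4K},\qquad M=Sn^{19}.$$
By (3b),
$$\lambda\sqrt\epsilon\le\theta\le k/\lambda^2.\tag{4}$$

### 4.1 Keys and Samples

A *key* is a pair $\kappa=(c,\pi)$, where $c\in\{\pm1\}^k$ and $\pi:\{1,\dots,k\}\to\{1,\dots,r\}$. A random key is uniformly distributed over all such pairs. A *sample* of $\kappa$ is the vector $u\in\{\pm1\}^k$ with
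$$u_i=c_i\,\xi_{\pi(i)},$$
where $\xi_1,\dots,\xi_r$ are fresh independent random signs. A sample of a random key is uniform on $\{\pm1\}^k$.

Given $\kappa$, a sample has mean zero and second-moment matrix $C=I+H$. Here $H_{ij}=c_ic_j$ if $i\ne j$ and $\pi(i)=\pi(j)$, and $H_{ij}=0$ otherwise. Every sample satisfies
$$u^THu=\|H\|_F^2=\sum_{t=1}^r|\pi^{-1}(t)|^2-k\ \ge\ \frac{k^2}{2r}.\tag{5}$$

Draw independent random keys $\kappa_0,\dots,\kappa_{K-1}$, with matrices $C_s=I+H_s$. By (3a) we can fix disjoint sets of coordinates $I_j^+$ and $I_j^-$, $0\le j<K/q$, each of size $k$ and each identified with $\{1,\dots,k\}$. Key $\kappa_s$ is assigned the index $j(s)=\lfloor s/q\rfloor$.

### 4.2 The Inequalities

The *slab* $(w,\beta)$ is the pair of consecutive inequalities
$$\pm w^Tv\le\sqrt{\|w\|^2+\beta}.$$
If an ellipsoid with matrix $E$ lies in this slab, then $X=E^2-I$ satisfies
$$w^TXw\le\beta.\tag{6}$$
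The converse holds for ellipsoids centered at the origin.

The polytope has three kinds of slabs. Unspecified coordinates of $w$ are zero.

**Frame.** These slabs have $\beta=0$. They consist of $w=e_i$ for $1\le i\le n$ and, for every $j$, all vectors equal to $v$ on $I_j^+$ and to $\pm v$ on $I_j^-$, where $v=e_i\pm e_{i'}\in\Re^k$ and $i<i'$.

**Source.** There are $n^6$ slabs with $\beta=-\theta$. Each carries an independent sample of $\kappa_0$ on $I_0^-$.

**Layers.** For $1\le s\le K-1$, layer $s$ consists of $n^6$ *batches* of $M$ slabs each, all with $\beta=\delta$. Each vector $w$ equals some $u\in\{\pm1\}^k$ on $I^+_{j(s-1)}$ and some $u'\in\{\pm1\}^k$ on $I^-_{j(s)}$. In each batch, one uniformly chosen position is *planted*: there $u$ is a sample of $\kappa_{s-1}$ and $u'$ is a sample of $\kappa_s$. At all other positions $(u,u')$ is uniform. Given the keys, all these choices are independent.

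The slabs are listed batch by batch, starting with layer $K-1$ and descending to layer 1. The source and the frame come last. By (4) the system is tame. The vector $b$ is not random, and
$$m\le2(Kn^6M+n+n^2)\le Sn^{27}.$$

## 5 Analysis of the Hard Polytopes

We first show that every $\epsilon$-optimal ellipsoid is correlated with the last key. We then show that $K-2$ sweeps reveal almost nothing about that key.

Besides the inequalities of Chernoff and Pinsker, we use the following facts.

**(F1)** If $f$ is a polynomial of degree at most two in independent random signs, with values in a Euclidean space, then
$$\Pr\big(\|f\|>3\lambda(\mathbb E\|f\|^2)^{1/2}\big)\le e^{-\lambda}.$$
Indeed, scalar polynomials of degree two satisfy $\|f\|_{L^\lambda}\le(\lambda-1)\|f\|_{L^2}$ [16, Chapter 9]. The triangle inequality in $L^{\lambda/2}$ extends this to vectors, and Markov's inequality gives the claim.

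**(F2)** If $g:\{\pm1\}^d\to\Re$ has Fourier coefficients $\hat g(J)$ and $0\le\rho\le1$, then $\sum_J\rho^{|J|}\hat g(J)^2\le\|g\|_{L^{1+\rho}}^2$ [16, Chapter 9].

**(F3)** If a martingale in a Hilbert space starts at zero and has $N$ increments of norm at most $c$, then its final norm exceeds $x$ with probability at most $2\exp(-x^2/(2Nc^2))$ [17, Theorem 3.5].

Since $e^{-\lambda/3}$ decays faster than any power of $n$, we may take union bounds over polynomially many events of that probability.

### 5.1 Nearly Optimal Ellipsoids

For a symmetric $n\times n$ matrix $X$, let $X_j^\pm$ be its principal submatrix on $I_j^\pm$. The main result of this subsection is the following.

**Lemma 2.** *With probability $1-o(1)$, every $\epsilon$-optimal ellipsoid satisfies, with $X=E^2-I$,*
$$\|X\|_F\le7\sqrt\epsilon\qquad\text{and}\qquad\langle X^+_{j(K-1)},H_{K-1}\rangle\ge\theta/4.\tag{7}$$

Its proof uses three properties of the random polytope.

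**Lemma 3.** *With probability $1-o(1)$, the following statements hold.*

1. *Some inscribed ellipsoid has $\ln\det E^2\ge-\epsilon$.*
2. *For the source, and for the planted slabs of each layer, the average of the $n^6$ matrices $ww^T$ is within $1/K$ in Frobenius norm of its expectation given the keys.*
3. *For every $j$, each row of $G_j=\sum_{s:\,j(s)=j}C_s$ has absolute sum at most $\Gamma=\theta/(12\epsilon)$.*

*Proof.* For the first statement, define
$$V_j=2\theta\sum_{s:\,j(s)=j}\frac{H_s}{\|H_s\|_F^2},\qquad\eta=\frac{\theta\sqrt{qr}}{k}.$$
Let $\hat X$ have the blocks $\hat X_j^\pm=\pm V_j$ and be zero elsewhere. Its diagonal is zero, and it satisfies (6) with equality for every frame slab.

Given the maps $\pi$, the terms of $V_j$ are independent, have mean zero and are quadratic in the signs $c$. By (5), $\mathbb E\|V_j\|_F^2\le8\eta^2$. By (F1) we may assume that every $V_j$ has Frobenius norm at most $9\lambda\eta$, and that the same is true when any one term is omitted.

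If $V$ is a fixed symmetric matrix with zero diagonal and $u$ is uniform, then $\mathbb E(u^TVu)^2=2\|V\|_F^2$. When $\|V\|_F\le9\lambda\eta$, (F1) and (3b) therefore give
$$|u^TVu|\le39\lambda^2\eta\le\delta/2$$
except with probability $e^{-\lambda}$.

For each half of an unplanted vector, we apply this with $V$ equal to the relevant $V_j$. For a sample $u$ of $\kappa_s$, we apply it to $V_{j(s)}$ with term $s$ omitted. This is valid because $u$ is uniform and independent of the other keys. Together with (5), it gives
$$|u^TV_{j(s)}u-2\theta|\le\delta/2 .$$

Consequently $w^T\hat Xw\le\delta$ for every slab of every layer. For a planted slab, the two contributions $\pm2\theta$ cancel. For a source slab, $w^T\hat Xw\le-2\theta+\delta/2\le-\theta$. Thus $\hat X$ satisfies (6) for all slabs. Moreover,
$$\|\hat X\|_F^2\le\frac{2K}{q}\cdot81\lambda^2\eta^2=\frac{162\,\epsilon}{\lambda^2}\le\frac\epsilon4 .$$
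Since $\ln(1+t)\ge t-t^2$ for $|t|\le1/2$, the ellipsoid centered at the origin with $E^2=I+\hat X$ proves the first statement.

For the second statement, each average has at most $n^2$ entries, each with conditional variance at most $n^{-6}$. By Markov's inequality, one of the $K$ averages fails with probability at most $K\cdot K^2n^{-4}\le1/n$.

For the third statement, note that $\Gamma=k/(12\lambda^2\sqrt{\epsilon Kr})$. There are two cases in (3c).

- If $\epsilon\le\lambda^{-7}r/(Kq^2)$, then $\Gamma\ge\lambda^{3/2}qk/(12r)\ge2qk/r$. An absolute row sum of $C_s$ is the size of a fiber of its map $\pi$. Since $k/r\ge\lambda$, a given fiber has more than $2k/r$ elements with probability at most $e^{-\lambda/3}$.
- If $\epsilon\le\lambda^{-7}/(Kqr)$, then $\Gamma\ge\lambda^{3/2}k\sqrt q/12\ge4\lambda k\sqrt q$. By (F1), applied given the maps $\pi$, we may assume that all off-diagonal entries of $G_j$ are at most $3\lambda\sqrt q$ in absolute value. The diagonal entries equal $q\le k$.

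A union bound completes the proof in both cases. ∎

*Proof of Lemma 2.* Assume the three statements of Lemma 3. An $\epsilon$-optimal ellipsoid then has $\ln\det(I+X)\ge-3\epsilon$. The frame gives $X_{ii}\le0$ for all $i$. Since $\ln\det(I+X)\le\mathrm{tr}\,X$, we obtain
$$0\le-\mathrm{tr}\,X\le3\epsilon.\tag{8}$$
For $t>-1$ we have $t-\ln(1+t)\ge t^2/(2(1+|t|))$. Summing over the eigenvalues of $X$ gives
$$\frac{\|X\|_F^2}{2(1+\|X\|_F)}\le\mathrm{tr}\,X-\ln\det(I+X)\le3\epsilon .$$
As $\epsilon\le1$, this implies $\|X\|_F\le7\sqrt\epsilon$.

Put $D_j=-(X_j^++X_j^-)$. Averaging (6) over the two frame vectors $(v,\pm v)$ shows that $v^TD_jv\ge0$ for $v=e_i\pm e_{i'}$. Hence
$$|(D_j)_{ii'}|\le\tfrac12\big((D_j)_{ii}+(D_j)_{i'i'}\big)\quad\text{for all } i,i'.$$
By the third statement of Lemma 3 and (8),
$$\sum_j\langle D_j,G_j\rangle\le\Gamma\sum_j\mathrm{tr}\,D_j\le3\epsilon\Gamma=\theta/4.\tag{9}$$

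Let $\alpha_s^\pm=\langle X^\pm_{j(s)},C_s\rangle$. Average (6) over the source, and separately over the planted slabs of each layer. Given the keys, the two halves of a planted vector are independent with mean zero, so the cross terms have expectation zero. Adding the $K$ averaged inequalities and using the second statement of Lemma 3, we get
$$\alpha_0^-+\sum_{s=1}^{K-1}(\alpha^+_{s-1}+\alpha_s^-)\le-\theta+K\delta+\|X\|_F\le-\theta/2,$$
where the last step uses (4).

The left-hand side equals $-\sum_j\langle D_j,G_j\rangle-\alpha^+_{K-1}$. By (9), $\alpha^+_{K-1}\ge\theta/4$. Finally,
$$\langle X^+_{j(K-1)},H_{K-1}\rangle=\alpha^+_{K-1}-\mathrm{tr}\,X^+_{j(K-1)}\ge\theta/4.\qquad∎$$

### 5.2 What One Batch Reveals

Let $\Omega=\{\pm1\}^{2k}$ carry the uniform measure. For $g:\Omega\to\Re$ define
$$(Ug)(\kappa,\kappa')=\mathbb E\,g(u,u'),$$
where $u$ and $u'$ are independent samples of $\kappa$ and $\kappa'$. Norms of $Ug$ refer to independent random keys. Since $(u,u')$ is then uniform, $\|Ug\|_{L^1}\le\|g\|_{L^1}$.

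**Lemma 4.** *If $0\le g\le e^{\sqrt r}$ and $\mathbb Eg=1$, then $\|Ug\|_{L^2}\le6$.*

*Proof.* We have $\|Ug\|_{L^2}^2=\mathbb E\,g(w)g(\tilde w)$, where $w$ and $\tilde w$ are drawn independently from the same random pair of keys.

Consider two samples $u,\tilde u$ of one random key. Then $u_i\tilde u_i=\zeta_{\pi(i)}$ for independent random signs $\zeta_1,\dots,\zeta_r$. Because $c$ is uniform, $u$ is uniform and independent of $(\zeta,\pi)$. Given $\zeta$, the products $u_i\tilde u_i$ are independent, and their common mean is the average of the $\zeta_t$.

Let $\rho_1,\rho_2$ be these averages for the two keys, and let $\rho=\max\{|\rho_1|,|\rho_2|\}$. Split each index set $J$ into its parts $J_1,J_2$ in the two halves of the coordinates. By (F2),
$$\mathbb E[g(w)g(\tilde w)\mid\rho_1,\rho_2]=\sum_J\rho_1^{|J_1|}\rho_2^{|J_2|}\hat g(J)^2\le(\mathbb E\,g^{1+\rho})^{2/(1+\rho)}\le e^{2\rho\sqrt r}.$$
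The last quantity is at most the sum of the four terms $e^{\pm2\rho_i\sqrt r}$. Its expectation is therefore at most $4\cosh(2/\sqrt r)^r\le4e^2<36$. ∎

Now suppose that a list $W=(w_1,\dots,w_M)\in\Omega^M$ emits messages in at most $K$ rounds. In each round it emits:

- a string of $S$ bits, determined by $W$ and the messages of earlier rounds;
- for each $i$, a report of $2\ell$ bits, determined by $w_i$ and the messages of earlier rounds. Independently, with probability $e^{-\lambda}$, the report is replaced by a uniformly random string.

Let $\tau$ denote all the messages. Let $\Lambda(\tau;\kappa,\kappa')$ be the probability of $\tau$ when $W$ is a batch with keys $\kappa,\kappa'$, divided by its probability when $W$ is uniform.

**Lemma 5.** *If $\tau$ is generated from a uniform $W$, and $\kappa,\kappa'$ are random keys independent of each other and of $\tau$, then $\mathbb E|\Lambda-1|\le2n^{-8}$.*

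*Proof.* Let $f_i$ be the conditional density of $w_i$ given $\tau$, for uniform $W$. A batch has one planted position, chosen uniformly, so Bayes' rule gives
$$\Lambda=\frac1M\sum_iUf_i .$$

Write $\tau=(\sigma,\nu)$, where $\sigma$ collects the $S$-bit strings and $\nu$ collects the reports. Let $\phi_i(w)$ be the product, over the rounds, of the probabilities that a vector $w$ in position $i$ gives the report prescribed by $\tau$, when the earlier messages are those of $\tau$. Put
$$g_i=\phi_i/\mathbb E\phi_i,\qquad Q(\sigma,\nu)=\prod_i\mathbb E\phi_i .$$
For fixed $\sigma$, $Q(\sigma,\cdot)$ is a probability distribution. It is the law of the reports when the $S$-bit strings are overwritten by $\sigma$. There are at most $2^{nS}$ values of $\sigma$.

Given $\tau$, the list $W$ has the product density $\prod_ig_i$, conditioned on the event that $W$ produces the strings $\sigma$. Let $\gamma(\tau)$ be the probability of this event under the product density. Then
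$$\Pr(\tau)=\gamma(\tau)Q(\tau)\le Q(\tau).\tag{10}$$

We first compare $f_i$ with $g_i$. Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. Hence $\sum_i\mathrm{KL}(f_i\|g_i)\le\ln(1/\gamma(\tau))$. By Jensen's inequality and (10),
$$\mathbb E\ln(1/\gamma)\le\ln\sum_\tau Q(\tau)\le nS .$$
The inequalities of Pinsker and Cauchy–Schwarz now give
$$\mathbb E\,\frac1M\sum_i\|f_i-g_i\|_{L^1}\le\sqrt{2nS/M}=\sqrt2\,n^{-9}.\tag{11}$$
If $\ell=0$, then $g_i=1$ and the proof is complete.

Suppose that $\ell>0$. Every report has probability at least $e^{-(2\ell+\lambda)}$. By (3d), $g_i\le e^{\sqrt r}$, and the same bound holds for the density formed from any initial segment of the reports.

Fix $\sigma$, and reveal the reports one at a time, round by round, under $Q(\sigma,\cdot)$. At every stage the $w_i$ are conditionally independent. A report changes only the conditional density of its own vector, and conditional densities form a martingale. Therefore $\sum_iU(g_i-1)$ is the final value of an $L^2$-valued martingale that starts at zero. It has at most $nM$ increments, each of norm at most 12 by Lemma 4.

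We apply (F3), sum over $\sigma$ and use (10). This gives
$$\Pr\Big(\Big\|\frac1M\sum_iU(g_i-1)\Big\|_{L^2}>n^{-8}\Big)\le2^{nS+1}e^{-Sn^2/288}\le n^{-9}.$$
The $L^1$ norm of the same average never exceeds 2. Combining these facts with (11),
$$\mathbb E|\Lambda-1|\le\sqrt2\,n^{-9}+n^{-8}+2n^{-9}\le2n^{-8}.\qquad∎$$

### 5.3 Proof of Proposition 1

By averaging we may fix the random seed of the algorithm. We may also assume that it makes exactly $T=K-2$ sweeps. By Lemma 2, it suffices to show that its output satisfies (7) with probability $o(1)$.

The two rows of a slab report $2\ell$ bits in a sweep. For the slabs in the layers, replace each such report by a random string with probability $e^{-\lambda}$, as in Section 5.2. This changes the run with probability at most $mKe^{-\lambda}=o(1)$.

Let the *transcript* $\tau$ list, for each sweep and each batch, the reports of the batch and the register on leaving it. The record and the output are functions of $\tau$ and the source samples. Let $\omega$ consist of the keys and the source samples, and let $\mathsf P$ be the law of $(\omega,\tau)$.

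For a batch $\mathcal B$, let $P^t_{\mathcal B}$ be the probability, given $\omega$, that it emits its part of $\tau$ in the first $t$ sweeps when it is fed the registers and records prescribed by $\tau$. Let $N^t_{\mathcal B}$ be the same probability for uniform vectors. The batches are independent given $\omega$, so
$$\mathsf P(\tau\mid\omega)=\prod_{\mathcal B}P^T_{\mathcal B}.$$

**A delayed experiment.** We define a second law $\mathsf P'$ with the same distribution of $\omega$. A batch of layer $s$ uses uniform vectors during sweeps $1,\dots,s-1$. Before sweep $s$, its vectors are redrawn from their true distribution given the keys, conditioned on the messages it has already emitted. If those messages have probability zero under the true distribution, it keeps its vectors.

When $P^{s-1}_{\mathcal B}>0$, the batch contributes the factor $N^{s-1}_{\mathcal B}P^T_{\mathcal B}/P^{s-1}_{\mathcal B}$ to $\mathsf P'(\tau\mid\omega)$. The uniform distribution has full support, so $P^{s-1}_{\mathcal B}>0$ implies $N^{s-1}_{\mathcal B}>0$. It follows that $\mathsf P$ is absolutely continuous with respect to $\mathsf P'$, with
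$$\frac{d\mathsf P}{d\mathsf P'}=\prod_{\mathcal B}\Lambda_{\mathcal B},\qquad\Lambda_{\mathcal B}=\frac{P^{s-1}_{\mathcal B}}{N^{s-1}_{\mathcal B}}.$$
The total variation distance between the two laws is therefore
$$\mathbb E'\Big(1-\prod_{\mathcal B}\Lambda_{\mathcal B}\Big)_+\le\sum_{\mathcal B}\mathbb E'|\Lambda_{\mathcal B}-1|.\tag{12}$$

**The two experiments are close.** For layer 1 we have $\Lambda_{\mathcal B}=1$. Let $\mathcal B$ belong to a layer $s\ge2$.

Under $\mathsf P'$, the first $s-2$ sweeps use no keys other than $\kappa_0,\dots,\kappa_{s-2}$. In sweep $s-1$, the batches read before $\mathcal B$ belong to layers $s$ and higher, so they still use uniform vectors. Thus nothing that $\mathcal B$ receives in its first $s-1$ sweeps uses $\kappa_{s-1}$ or $\kappa_s$.

Condition on $\kappa_0,\dots,\kappa_{s-2}$, on the source samples, and on independent seeds that generate all random choices of the other batches. The inputs to $\mathcal B$ in these sweeps then become fixed functions of its own earlier messages. This is the setting of Lemma 5, so $\mathbb E'|\Lambda_{\mathcal B}-1|\le2n^{-8}$. There are at most $n^7$ batches, and hence (12) is at most $2/n$.

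**The delayed experiment fails.** Under $\mathsf P'$, layer $K-1$ uses uniform vectors in all $T$ sweeps. The output is therefore independent of $\kappa_{K-1}$. For a fixed symmetric $X$ with $\|X\|_F\le7\sqrt\epsilon$, the products $c_ic_{i'}$ with $i<i'$ are orthonormal, so
$$\mathbb E\,\langle X^+_{j(K-1)},H_{K-1}\rangle^2\le\frac2r\|X\|_F^2\le98\,\epsilon .$$
By Chebyshev's inequality and (4), the event (7) has $\mathsf P'$-probability at most
$$\frac{16\cdot98\,\epsilon}{\theta^2}\le\frac{1568}{\lambda^2}=o(1).$$
Its $\mathsf P$-probability is larger by at most $2/n$. This proves Proposition 1. ∎

## 6 Concluding Remarks

Eliminating the matrix variable can greatly reduce the cost of an iteration, as the experiments in [21] show. Theorem 1 shows that it cannot reduce the worst-case number of sweeps to that of linear programming. On tame systems with polynomially many constraints, a linear function can be optimized to inverse polynomial accuracy in $\tilde O(\sqrt n)$ passes [12], while the MaxVE problem requires $n^{2/3}/(\ln n)^7$. Theorem 2 shows that a power of $n$ remains necessary, even for a constant-factor approximation of the volume, when the Newton directions are returned in finite precision and may be combined arbitrarily.

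The results have three limitations.

1. The polytopes are very tall. We have not tried to reduce the exponents in the bounds on $m$, and the theorems say nothing about the range of sizes tested in [21].
2. Both models restrict access to $A$ and use finite precision. Some such restriction is unavoidable, since one exact real sum can encode the whole matrix. The results are not lower bounds on running time.
3. We do not know whether the exponents $2/3$ and $2/5$ are optimal. The square root of the dimension of the matrix variable suggests that as many as $n$ sweeps may be needed at inverse polynomial accuracy. We leave this question open.
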